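\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{nota}{Remark}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\est}{\widehat{\eta}^{B}_n}
\newcommand{\fim}{\hfill$\square$}

\begin{document}
\title{The blocks estimator of the upcrossings index:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The upcrossings index $\eta$ of a stationary sequence can be estimated by dividing the number of blocks that contain an upcrossing by the number of upcrossings. We give a short proof of the central limit theorem of Martins and Sebasti\~ao for these two counts. One inequality compares the full, adjacent blocks with independent copies, so there are no shortened blocks to analyse and no sum of small blocks to remove. The same inequality gives the limiting mean cluster size, consistency and the studentized limit. We only require the number of blocks times the mixing coefficient to be bounded, whereas the original proof needs this product to tend to zero. A moving maxima example shows that no unbounded growth rate of the product suffices. In particular, the theorem is false under the weaker mixing rate printed in its original statement.

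\section{Introduction}

High values of a dependent series tend to arrive in groups. The extremal index of Leadbetter (1983) \cite{lead} measures the grouping of the exceedances of a high level, and the upcrossings index of Ferreira (2006) \cite{fer} measures that of the passages from below the level to above it. A strictly stationary sequence ${\bf X}=\{X_n\}_{n\geq1}$ has upcrossings index $\eta$ when, for every $\nu>0$, one can find levels $u_n^{(\nu)}$ with
\begin{equation}\label{def}
nP(X_1\leq u_n^{(\nu)}<X_2)\to\nu,\qquad
P\Big(\sum_{t=1}^n\ind{X_t\leq u_n^{(\nu)}<X_{t+1}}=0\Big)\to e^{-\eta\nu}.
\end{equation}
Unless otherwise indicated, limits are taken as $n\to\infty$.

For the extremal index, the asymptotic normality of the blocks estimator is due to Hsing (1991) \cite{hsing}; see also Weissman and Novak (1998) \cite{wn}. For $\eta$, a runs estimator was studied by Sebasti\~ao {\it et al.} (2013) \cite{seb} and the blocks estimator $\est$ by Martins and Sebasti\~ao (2015) \cite{ms}, to whose arXiv version we refer throughout. Their main result, Theorem 2.3, is a joint central limit theorem for the numerator and the denominator of $\est$.

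The proof in \cite{ms} uses big and small blocks. Every block is shortened, three limiting moments and the Lindeberg condition are verified for the shortened blocks, and two sums of remainders are shown to be negligible by adapting a weak law from \cite{hsing}. The probability that a block contains an upcrossing is found by a separate argument taken from \cite{fer}. The general theorem of Drees and Rootz\'en (2010) \cite{dr} on cluster functionals also uses big and small blocks, and it assumes absolute regularity. Closest to our argument is that of G\'omez (2014) \cite{gomez}. He applies to cluster functionals the dependent Lindeberg lemma of Bardet {\it et al.} (2008) \cite{bdlr}, which reduces the problem to the covariances between each block and its past. His estimate of these covariances requires additional rates for the small blocks and for the tails (conditions (C.3) and (C.4) there), which are not among the hypotheses of \cite{ms}.

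In this paper we bound such covariances from the hypotheses as they stand. Apart from a mixing error, a block interacts with its past only through the final stretch of the preceding block. This interaction is a product of two small quantities, so the Cauchy--Schwarz inequality makes it small enough to be summed over all blocks in absolute value. The limit can then be read off from the moments of a single full block. The only results we quote for this are L\'evy's continuity theorem and the covariance inequality (\ref{cov}) for bounded variables.

The separate ingredients are not new. Telescoping a product under mixing goes back to Volkonskii and Rozanov (1959) \cite{vr}. Separating the recent from the remote past within each step is a feature of the Lindeberg method of Rio (1995) \cite{rio}; see also Neumann and Paparoditis (2008) \cite{np}. The comparison of the second moments of a short and a long block is used in \cite{ms}. Our contribution is to combine them in one inequality, Lemma \ref{lem}, which replaces the whole decomposition and the imported limit theorems.

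One hypothesis has to be corrected. With $k_n$ blocks, about $c_n\nu$ upcrossings and mixing coefficient $\alpha_{n,l_n}$, Theorem 2.3 of \cite{ms} is stated under $(k_n/c_n)\alpha_{n,l_n}\to0$. Its proof, however, discards an error term $16k_n\alpha_{n,l_n}$, and so uses $k_n\alpha_{n,l_n}\to0$. We show that the statement is false under the former rate. We prove it under $k_n\alpha_{n,l_n}=O(1)$, which is weaker than the latter rate, with all other hypotheses unchanged.

Section 2 contains the statements, numbered as in \cite{ms}, and the example on the mixing rate. Section 3 concludes, and the proofs are in the appendix. The proof of the main theorem consists of A.1, A.2 and A.4.

\section{Estimation of the upcrossings index}

Let ${\bf X}$ be strictly stationary with upcrossings index $\eta>0$, and fix $\nu>0$.

\subsection{The disjoint blocks estimator}

Take positive integers $r_n$, $k_n$, $l_n$ and positive numbers $c_n$ such that
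\begin{equation}\label{seq}
c_n\to\infty,\quad r_n\to\infty,\quad c_n/k_n\to0,\quad k_nr_n\leq n,\quad k_nr_n\sim n,\quad l_n=o(r_n).
\end{equation}
As in \cite{ms}, the level is $v_n=u^{(\nu)}_{[n/c_n]}$, where $[\,\cdot\,]$ is the integer part. Suppressing the dependence on $n$, write
\[
I_t=\ind{X_t\leq v_n<X_{t+1}},\qquad N_j=\sum_{t=(j-1)r_n+1}^{jr_n}I_t,\qquad N=N_1 .
\]
Thus $N_j$, denoted $\widetilde N^{(j)}_{r_n}(v_n)$ in \cite{ms}, counts the upcrossings in block $j$. By (\ref{def}) and (\ref{seq}),
\begin{equation}\label{mean}
\frac{k_n}{c_n}E[N]\to\nu,\qquad\text{and hence}\qquad E[N]\to0 .
\end{equation}
The blocks estimator is
\[
\est=\frac{M_n}{S_n},\qquad\text{where}\qquad S_n=\sum_{j=1}^{k_n}N_j,\quad M_n=\sum_{j=1}^{k_n}\ind{N_j>0},
\]
with an arbitrary value when $S_n=0$.

Dependence is measured by the coefficients of condition $\Delta(v_n)$ of Hsing {\it et al.} (1988) \cite{hhl}. If $\mathcal B_s^t$ is the $\sigma$-field generated by the events $\{X_j\leq v_n\}$, $s\leq j\leq t$, these are
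\[
\alpha_{n,l}=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal B_1^s,\ B\in\mathcal B_{s+l}^n,\ 1\leq s\leq n-l\big\}.
\]

\subsection{Consistency and asymptotic normality}

The first result identifies $1/\eta$ as the limiting mean size of a cluster.

\begin{teo}\label{t1}
If (\ref{seq}) holds and $(k_n/c_n)\alpha_{n,l_n}\to0$, then
\[
\frac{k_n}{c_n}P(N>0)\to\eta\nu\qquad\text{and}\qquad E[N\mid N>0]\to\eta^{-1}.
\]
\end{teo}

Only about $k_n/c_n$ blocks enter the proof of this theorem. The estimator involves all $k_n$ of them, and for it we assume
\begin{equation}\label{mix}
k_n\alpha_{n,l_n}=O(1).
\end{equation}
Since $c_n\to\infty$, this implies the mixing hypothesis of Theorem \ref{t1}.

\begin{teo}\label{t2}
Assume (\ref{seq}), (\ref{mix}) and
\begin{enumerate}
\item[\rm(1)] $\frac{k_n}{c_n}E[N\ind{N>c_n}]\to0$,
\item[\rm(2)] $\frac{k_n}{c_n^2}E[N^2\ind{N\leq c_n}]\to0$.
\end{enumerate}
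Then $\est\to\eta$ in probability.
\end{teo}

With conditions on the second moment we obtain the main theorem.

\begin{teo}\label{t3}
Assume (\ref{seq}), (\ref{mix}) and
\begin{enumerate}
\item[\rm(1)] $\frac{k_n}{c_n}E[N^2\ind{N^2>\epsilon c_n}]\to0$ for every $\epsilon>0$,
\item[\rm(2)] $\frac{k_n}{c_n}E[N^2]\to\eta\nu\sigma^2$, with $\sigma^2<\infty$.
\end{enumerate}
Then
\[
\frac1{\sqrt{c_n}}\begin{bmatrix}S_n-E[S_n]\\ M_n-E[M_n]\end{bmatrix}
\xrightarrow{\ d\ }
\mathcal N\left(\begin{bmatrix}0\\0\end{bmatrix},
\begin{bmatrix}\nu\eta\sigma^2&\nu\\ \nu&\nu\eta\end{bmatrix}\right).
\]
\end{teo}

Degenerate normal laws are allowed. The limit law of the estimator follows, with centring $\eta_n=P(N>0)/E[N]$.

\begin{coro}\label{c1}
Under the hypotheses of Theorem \ref{t3},
\[
\sqrt{c_n}\,(\est-\eta_n)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac\eta\nu(\eta^2\sigma^2-1)\Big).
\]
\end{coro}

For confidence intervals, $\sigma^2$ is estimated by $\widehat\sigma_n^2=M_n^{-1}\sum_{j=1}^{k_n}N_j^2$.

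\begin{coro}\label{c2}
If, in addition, $\sqrt{c_n}(\eta_n-\eta)\to0$ and the variance in Corollary \ref{c1} is positive, then
\[
\sqrt{\frac{S_n}{\est\big((\est\widehat\sigma_n)^2-1\big)}}\ (\est-\eta)\xrightarrow{\ d\ }\mathcal N(0,1).
\]
\end{coro}

\begin{nota}
Corollary 2.2 of \cite{ms} also has a condition on the truncated fourth moment of $N$. That condition follows from (1) and (2) of Theorem \ref{t3}, as A.6 shows, so we omit it.
\end{nota}

\subsection{Some considerations about the mixing rate}

Conditions on a single block cannot detect a rare cluster that is a little longer than a block. The following process has such clusters. The idea of building a counterexample from rare long clusters is that of Smith (1988) \cite{smith}, who used it for the extremal index.

\begin{ex}[Moving maxima with random range]\label{exa}
{\rm Let $\gamma\in\{3,4\}$. Let $W_t$, $Z_t$, $t\in\mathbb Z$, be mutually independent, with $P(W_t>x)=x^{-2}$ and $P(Z_t>x)=x^{-\gamma}$ for $x\geq1$, and put
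\[
X_t=\max\Big\{W_t,\ \max_{j\geq0}Z_{t-2j}\ind{Z_{t-2j}>j}\Big\}.
\]
A value $Z_t$ is repeated at every second instant, about $Z_t$ times.}
\end{ex}

\begin{prop}\label{p}
This process is stationary and strongly mixing, with a continuous marginal distribution. Its upcrossings index is $1$ if $\gamma=4$ and $2/5$ if $\gamma=3$. Given any $\omega_n\to\infty$, one can choose $\nu$ and sequences satisfying (\ref{seq}),
\[
(k_n/c_n)\alpha_{n,l_n}\to0\qquad\text{and}\qquad k_n\alpha_{n,l_n}=O(\omega_n),
\]
in such a way that:
\begin{enumerate}
\item[\rm(a)] for $\gamma=4$, conditions (1) and (2) of Theorem \ref{t3} hold, but the conclusions of that theorem and of Corollary \ref{c1} fail;
\item[\rm(b)] for $\gamma=3$, conditions (1) and (2) of Theorem \ref{t2} hold, but $\est$ is not consistent.
\end{enumerate}
\end{prop}

\begin{nota}
Strong mixing implies condition $\Delta$ at every sequence of levels, so the example meets the standing assumptions of \cite{ms}. Theorems 2.2 and 2.3 there thus need a stronger rate than the printed one. Moreover, $O(1)$ in (\ref{mix}) cannot be replaced by $O(\omega_n)$ for any $\omega_n\to\infty$.
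\end{nota}

\section{Conclusions}

At deterministic levels, the limit theory of $\est$ follows from one comparison of $E[\prod_jf(N_j)]$ with $\prod_jE[f(N_j)]$. Taking for $f$ the indicator of zero gives the mean cluster size, and complex exponentials give the weak laws and the central limit theorem. The resulting mixing condition is optimal in the sense of Proposition \ref{p}. Random levels and the other estimators in \cite{ms} have not been considered here.

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{0}\refstepcounter{section}

We write $c,k,r,l,S,M$ without the index $n$, and put $\alpha=\alpha_{n,l_n}$ and $h=[r/l]$. By (\ref{seq}), $h\to\infty$, and we take $n$ large enough that $h\geq1$. For complex variables, $\Cov(\zeta,\xi)=E[\zeta(\xi-E[\xi])]$. If $\zeta$ is $\mathcal B_1^s$-measurable and $\xi$ is $\mathcal B_{s+l}^n$-measurable, then
\begin{equation}\label{cov}
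|\Cov(\zeta,\xi)|\leq16\,\alpha\,\|\zeta\|_\infty\|\xi\|_\infty .
\end{equation}
This is the classical inequality with constant $4$ for real variables (Ibragimov and Linnik (1971) \cite{il}, Theorem 17.2.1), applied to real and imaginary parts.

\subsection{An inequality for adjacent blocks}

\begin{lema}\label{lem}
Let $f:\{0,1,2,\ldots\}\to\mathbb C$ satisfy $|f|\leq1$, $f(0)=1$ and $|f(x)-f(y)|\leq L|x-y|$. For $1\leq m\leq k$ set
\[
D_m(f)=\Big|E\Big[\prod_{j=1}^mf(N_j)\Big]-\big(E[f(N)]\big)^m\Big| .
\]
Then, for every $\epsilon>0$,
\[
D_m(f)\leq m\min\Big\{\frac{2LE[N]}{h},\frac{L^2E[N^2]}{\sqrt h}\Big\}
+16\epsilon m\alpha+4mP(|f(N)-1|>\epsilon)+4E[N].
\]
\end{lema}

\noindent{\bf Proof.} Put $\Pi_0=1$, $\Pi_j=f(N_1)\cdots f(N_j)$ and $\xi_j=f(N_{j+1})-1$. Since $E[\Pi_{j+1}]=E[\Pi_j]E[f(N)]+\Cov(\Pi_j,\xi_j)$ and $|E[f(N)]|\leq1$,
\[
D_m(f)\leq\sum_{j=1}^{m-1}|\Cov(\Pi_j,\xi_j)| .
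\]
The last summand may involve $X_{n+1}$, and we bound it directly by $2E|f(N)-1|\leq4E[N]$. For $j\leq m-2$, let $V$ be the sum of the last $l$ indicators of block $j$, and let $\Pi_j'=\Pi_{j-1}f(N_j-V)$.

A block contains $h$ disjoint stretches of length $l$, whose counts are nonnegative and distributed as $V$. Hence $hE[V]\leq E[N]$ and $hE[V^2]\leq E[N^2]$. We have $|\Pi_j-\Pi_j'|\leq LV$. Using either $|\xi_j-E[\xi_j]|\leq2$, or $|\xi_j|\leq LN_{j+1}$ and the Cauchy--Schwarz inequality, we get
\[
|\Cov(\Pi_j-\Pi_j',\xi_j)|\leq\min\Big\{2LE[V],\,L^2\sqrt{E[V^2]E[N^2]}\Big\}
\leq\min\Big\{\frac{2LE[N]}{h},\frac{L^2E[N^2]}{\sqrt h}\Big\}.
\]
Next, $\Pi_j'$ is $\mathcal B_1^{jr+1-l}$-measurable and $\xi_j$ is $\mathcal B_{jr+1}^n$-measurable. Apply (\ref{cov}) to $\Pi_j'$ and $\xi_j\ind{|\xi_j|\leq\epsilon}$, and use $|\xi_j|\leq2$ for the rest of $\xi_j$:
\[
|\Cov(\Pi_j',\xi_j)|\leq16\epsilon\alpha+4P(|\xi_j|>\epsilon).
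\]
Adding the two bounds and summing over $j$ proves the lemma.\fim

\subsection{Proof of Theorem \ref{t1}}

Let $n'=[n/c]$ and $m=[n'/r]$, so that $m\sim k/c$ and $m\leq k$ for large $n$. Take $f(x)=\ind{x=0}$ and $L=\epsilon=1$ in Lemma \ref{lem}. By (\ref{mean}),
\[
\big|P(N_1=\cdots=N_m=0)-P(N=0)^m\big|\leq2mE[N]/h+16m\alpha+4E[N]\to0 .
\]
As $0\leq n'-mr<r$, the first probability is within $E[N]$ of $P(I_1=\cdots=I_{n'}=0)$, which tends to $e^{-\eta\nu}$ by (\ref{def}). Thus $(1-P(N>0))^m\to e^{-\eta\nu}$. Since $P(N>0)\to0$, taking logarithms gives $mP(N>0)\to\eta\nu$. Together with (\ref{mean}), this yields $E[N]/P(N>0)\to\eta^{-1}$.\fim

\subsection{Proof of Theorem \ref{t2}}

Fix real $a,b$, let $g(x)=(ax+b\ind{x>0})/c$, and put $Y=g(N)$. The function $f=e^{\ii g}$ satisfies the hypotheses of Lemma \ref{lem} with $L=(|a|+|b|)/c$, and $|f(N)-1|\leq|Y|\leq LN$. Conditions (1) and (2) give $kE[\min\{|Y|,Y^2\}]\to0$, so $kP(|Y|>\epsilon)\to0$ for every $\epsilon>0$. Using the first entry of the minimum in the lemma, we find $\limsup D_k(f)\leq16\epsilon\limsup k\alpha$. Hence $D_k(f)\to0$ by (\ref{mix}).

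From $|e^{\ii y}-1-\ii y|\leq2\min\{|y|,y^2\}$, (\ref{mean}) and Theorem \ref{t1}, we get $k(E[e^{\ii Y}]-1)\to\ii\nu(a+b\eta)$. Therefore $E[e^{\ii(aS+bM)/c}]\to e^{\ii\nu(a+b\eta)}$. This means that $(S/c,M/c)\to(\nu,\eta\nu)$ in probability, and so $M/S\to\eta$ in probability.\fim

\subsection{Proof of Theorem \ref{t3}}

Fix real $a,b$, let $g(x)=(ax+b\ind{x>0})/\sqrt c$, and put $Y=g(N)$. The function $f=e^{\ii g}$ satisfies the hypotheses of Lemma \ref{lem} with $L=(|a|+|b|)/\sqrt c$, and $|f(N)-1|\leq|Y|\leq LN$. By (2), (\ref{mean}) and Theorem \ref{t1},
\[
kE[Y^2]=\frac kc\big(a^2E[N^2]+2abE[N]+b^2P(N>0)\big)\to s^2:=\nu(a^2\eta\sigma^2+2ab+b^2\eta).
\]
By (1), $kE[Y^2\ind{|Y|>\epsilon}]\to0$ for every $\epsilon>0$, and in particular $kP(|Y|>\epsilon)\to0$. Since $kL^2E[N^2]$ is bounded and $h\to\infty$, the lemma gives $\limsup D_k(f)\leq16\epsilon\limsup k\alpha$. As $\epsilon$ is arbitrary, (\ref{mix}) implies
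\begin{equation}\label{fact}
E[e^{\ii(aS+bM)/\sqrt c}]-\big(E[e^{\ii Y}]\big)^k\to0 .
\end{equation}

What remains is the usual computation for independent summands. The bound $|e^{\ii y}-1-\ii y+y^2/2|\leq\epsilon y^2+y^2\ind{|y|>\epsilon}$ shows that
\[
E[e^{\ii Y}]=1+\ii E[Y]-s^2/(2k)+o(1/k).
\]
Also $|E[e^{\ii Y}]-1|^2\leq L^2(E[N])^2=o(1/k)$ by (\ref{mean}), so $k\log E[e^{\ii Y}]=\ii kE[Y]-s^2/2+o(1)$. Multiplying (\ref{fact}) by $e^{-\ii kE[Y]}$, we obtain
\[
E\Big[\exp\Big(\ii\,\frac{a(S-E[S])+b(M-E[M])}{\sqrt c}\Big)\Big]\to e^{-s^2/2}.
\]
L\'evy's continuity theorem completes the proof.\fim

\subsection{Proof of Corollary \ref{c1}}

We have $\eta_n\to\eta$ by Theorem \ref{t1}, and $S/c\to\nu$ in probability by Theorem \ref{t3} and (\ref{mean}). Since $E[M]=\eta_nE[S]$, on $\{S>0\}$
\[
\sqrt c\,(\est-\eta_n)=\frac cS\cdot\frac{(M-E[M])-\eta_n(S-E[S])}{\sqrt c}.
\]
The limit is thus centred normal, with variance $\nu^{-2}(\nu\eta-2\nu\eta+\nu\eta^3\sigma^2)=\frac\eta\nu(\eta^2\sigma^2-1)$.\fim

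\subsection{Proof of Corollary \ref{c2}}

As $(S/c,M/c)\to(\nu,\eta\nu)$ in probability, Corollary \ref{c1} reduces the claim to $c^{-1}\sum_jN_j^2\to\eta\nu\sigma^2$ in probability. By (1), $kP(N^2>c)\to0$, so we may replace $N_j^2/c$ by $g(N_j)$, where $g(x)=\min\{x^2/c,1\}$. For $Y=g(N)$, conditions (1) and (2) give $kE[Y]\to\eta\nu\sigma^2$. They also give $kE[Y^2]\to0$, because for every $\epsilon>0$
\[
kE[Y^2]\leq\epsilon\,\frac kcE[N^2]+\frac kcE[N^2\ind{N^2>\epsilon c}].
\]
For real $a$, apply Lemma \ref{lem} to $f=e^{\ii ag}$, with $L=2|a|/\sqrt c$. As in A.4, $D_k(f)\to0$. Since $k(E[e^{\ii aY}]-1)\to\ii a\eta\nu\sigma^2$, the characteristic function of $\sum_jg(N_j)$ tends to $e^{\ii a\eta\nu\sigma^2}$.\fim

\subsection{Proof of Proposition \ref{p}}

{\it Mixing.} By the Borel--Cantelli lemma, almost surely only finitely many terms in the definition of $X_t$ are nonzero. So $X_t$ equals one of countably many continuously distributed variables, and its law has no atoms. Stationarity is clear. Given $s$, delete $Z_s,Z_{s-1},\ldots$ from the definition of $(X_t)_{t\geq s+l}$. The resulting sequence is independent of $(X_t)_{t\leq s}$. It differs from the original only if $Z_{s-d}>(l+d)/2$ for some $d\geq0$, an event of probability $O(l^{1-\gamma})$. Hence the strong mixing coefficient of ${\bf X}$ at lag $l$ is $O(l^{1-\gamma})$, and so is $\alpha_{n,l}$.

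\medskip\noindent{\it The index.} For a level $v\to\infty$, put $I_t=\ind{X_t\leq v<X_{t+1}}$ and
\[
A_t=\ind{W_t>v},\qquad B_t=\sum_{j\geq0}\ind{Z_{t-2j}>\max\{v,j\}},\qquad C_t=A_t+B_t .
\]
Then $X_t>v$ exactly when $C_t>0$, and
\[
E[A_t]=v^{-2},\qquad E[B_t]=\sum_{j\geq0}\max\{v,j\}^{-\gamma}\sim\frac\gamma{\gamma-1}\,v^{1-\gamma}.
\]
The variables $C_t$ and $C_{t+1}$ are independent, since they use indices of opposite parity, and each is a sum of independent indicators. From $0\leq C_{t+1}-I_t\leq C_tC_{t+1}+C_{t+1}(C_{t+1}-1)$ we therefore get
\begin{equation}\label{appr}
E|C_{t+1}-I_t|\leq2(E[C_1])^2=O(v^{-4}).
\end{equation}
Thus $E[I_1]\sim\kappa v^{-2}$, where $\kappa=1$ for $\gamma=4$ and $\kappa=5/2$ for $\gamma=3$.

Let $G_s=\{B_1=\cdots=B_{s+1}=0\}$. A variable $Z_u$ with $u\leq0$ that contributes to some $B_t$, $t\geq1$, also contributes to $B_1$ or $B_2$. Hence
\begin{equation}\label{good}
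P(G_s)\geq(1-v^{-\gamma})^{s+1}-2E[B_1].
\end{equation}
At the level $v=u_n^{(\nu)}:=\sqrt{\kappa n/\nu}$ we have $nE[I_1]\to\nu$ and $P(G_n)\to1$. By (\ref{appr}), with probability tending to one, $I_t=A_{t+1}$ for all $1\leq t\leq n$. The probability of no upcrossing therefore tends to $e^{-\nu/\kappa}$, and $\eta=1/\kappa$.

\medskip\noindent{\it The sequences.} Take $\nu=\kappa$ and $c=n^{1-2/\gamma}$. From now on $v=v_n=[n/c]^{1/2}$, so that $n\sim v^\gamma$ and $c\sim v^{\gamma-2}$. For large $n$ set
\[
w=\min\{\omega_n^{1/7},\log n\},\qquad r=[v/w],\qquad l=[v/w^2],\qquad k=[n/r]\sim wv^{\gamma-1}.
\]
Then (\ref{seq}) holds, and $k\alpha=O(w^{2\gamma-1})$ is both $O(\omega_n)$ and $o(c)$.

Let $S_A$ and $S_B$ be the sums of $A_t$ and of $B_t$ over $2\leq t\leq kr+1$. They are independent, and $S_A$ is binomial with mean and variance asymptotic to $c$. By (\ref{appr}) and (\ref{good}),
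\begin{equation}\label{dec}
E|S-S_A-S_B|=O(1),\qquad\liminf P(G_n)\geq e^{-1}.
\end{equation}
In particular, $P(S\geq c/2)\to1$. On $G_n$ we have $S_B=0$ and $I_t\leq A_{t+1}$ for $1\leq t\leq n$. On this event $S-M$ is thus at most the number $Q$ of pairs $s<t$ in a common block with $A_{s+1}=A_{t+1}=1$. Since $E[Q]\leq kr^2v^{-4}=o(c/v)$,
\begin{equation}\label{one}
v\,(1-\est)\,\mathbf 1_{G_n}\to0\quad\text{in probability}.
\end{equation}

\medskip\noindent{\it Part (a).} Here $\nu=\eta=1$ and $\sqrt c\sim v$. Condition (1) holds because $N\leq r=o(\sqrt c)$. Next,
\[
N\leq\sum_{t=2}^{r+1}A_t+r(1-\mathbf 1_{G_r}),\qquad 1-P(G_r)=O(v^{-3}),
\]
the second relation by (\ref{good}). The two terms bounding $N$ have second moments $(1+o(1))rv^{-2}$ and $O(r^2v^{-3})=o(rv^{-2})$. Also $E[N^2]\geq E[N]\sim rv^{-2}\sim c/k$. By Minkowski's inequality, (2) holds with $\sigma^2=1$.

Suppose that $(S-E[S])/\sqrt c$ tended in law to $\mathcal N(0,1)$, as the conclusion of Theorem \ref{t3} would require. The variable $(S_A-E[S_A])/\sqrt c$ has this same limit. By (\ref{dec}) and independence, the characteristic function of $(S_B-E[S_B])/\sqrt c$ would tend to $1$, so this variable would tend to $0$ in probability. But on $G_n$ it equals $-E[S_B]/\sqrt c\to-4/3$, which contradicts (\ref{dec}).

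For Corollary \ref{c1}, note that $E[M]\leq E[S_A]+k(1-P(G_r))=E[S_A]+O(w)$. With (\ref{dec}) and $E[S]\sim c$, this gives $\liminf\sqrt c\,(1-\eta_n)\geq4/3$. By (\ref{one}),
\[
\liminf P\big(\sqrt c\,(\est-\eta_n)>1\big)\geq e^{-1},
\]
whereas the limit in the corollary would be the point mass at $0$.

\medskip\noindent{\it Part (b).} Here $c\sim v$, so $N\leq r=o(c)$ and (1) holds. So does (2), since $(k/c^2)E[N^2]\leq(r/c)(k/c)E[N]\to0$. Yet (\ref{dec}) and (\ref{one}) give $\liminf P(\est>1/2)\geq e^{-1}$, while $\eta=2/5$.\fim

\begin{thebibliography}{99}

\bibitem{bdlr} Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. {\it ESAIM Probab. Stat.} 12, 154--172.

\bibitem{dr} Drees, H. and Rootz\'en, H. (2010). Limit theorems for empirical processes of cluster functionals. {\it Ann. Statist.} 38, 2145--2186.

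\bibitem{fer} Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Probab.} 43, 927--937.

\bibitem{gomez} G\'omez, J.G. (2014). Dependent Lindeberg CLT -- finite dimensional for empirical processes of cluster functionals. arXiv:1404.4989.

\bibitem{hsing} Hsing, T. (1991). Estimating the parameters of rare events. {\it Stochastic Process. Appl.} 37, 117--139.

\bibitem{hhl} Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Probab. Theory Related Fields} 78, 97--112.

\bibitem{il} Ibragimov, I.A. and Linnik, Yu.V. (1971). {\it Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.

\bibitem{lead} Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences. {\it Z. Wahrsch. Verw. Gebiete} 65, 291--306.

\bibitem{ms} Martins, A.P. and Sebasti\~ao, J.R. (2015). Methods for estimating the upcrossings index: improvements and comparison. arXiv:1508.00053.

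\bibitem{np} Neumann, M.H. and Paparoditis, E. (2008). Goodness-of-fit tests for Markovian time series models: central limit theory and bootstrap approximations. {\it Bernoulli} 14, 14--46.

\bibitem{rio} Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. {\it ESAIM Probab. Stat.} 1, 35--61.

\bibitem{seb} Sebasti\~ao, J.R., Martins, A.P., Ferreira, H. and Pereira, L. (2013). Estimating the upcrossings index. {\it TEST} 22, 549--579.

\bibitem{smith} Smith, R.L. (1988). A counterexample concerning the extremal index. {\it Adv. Appl. Probab.} 20, 681--683.

\bibitem{vr} Volkonskii, V.A. and Rozanov, Yu.A. (1959). Some limit theorems for random functions I. {\it Theory Probab. Appl.} 4, 178--197.

\bibitem{wn} Weissman, I. and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. {\it J. Statist. Plann. Inference} 66, 281--288.

\end{thebibliography}

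\end{document}
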